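\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the Selgrade decomposition at infinity\\ for linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear control system whose control range is a compact convex neighborhood of the origin induces a control flow on the Poincar\'e sphere. Colonius and Santana determined the Selgrade bundles and Lyapunov exponents of its linearization along a Lyapunov space at infinity. We give an elementary proof of their theorem, with one sign corrected. The same method shows that the associated stable manifolds are open hemispheres of great spheres.
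\end{abstract}

\noindent\textit{Key words}: linear control system, Poincar\'e sphere, Selgrade decomposition

\noindent\textit{AMS 2020 subject classification}: 93B05, 93C05, 37B20

\section{Introduction}

This paper concerns the behavior near infinity of the system
\begin{equation}\label{linear}
\dot x(t)=Ax(t)+Bu(t),\qquad
u\in\U=\{u\in L^\infty(\R,\R^m)\mid u(t)\in U\text{ a.e.}\},
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $U$ is a compact convex neighborhood of $0\in\R^m$. Its solutions are written $\varphi(t,x,u)$.

The map $x\mapsto(x,1)/\|(x,1)\|$ carries the system to the upper half of the Poincar\'e sphere $\Sph^n$, and every Lyapunov space of $A$ determines an invariant subset of the equator. Colonius and Santana \cite[Theorem 7]{CS} linearize the control flow along such a set, for a nonzero Lyapunov exponent, and find the Selgrade bundles and their growth rates. Their proof is the only one known to us. It uses Selgrade's theorem \cite{Sel} and the Selgrade decomposition of a lifted flow from Colonius, Santana, and Viscovini \cite[Theorems 4.3 and 5.3]{CSV}. It then expands the derivative of the flow and estimates the terms separately for three types of bundles.

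The proof below needs only the real Jordan form, the compactness of $\U$, and the continuity of control flows. It rests on three observations. First, a shear fixing the equator makes the bundles mutually orthogonal and independent of the control. Second, a single upper bound then holds on all bundles for both signs of time, so inverting the flow gives the lower bound. Third, chain transitivity can be checked at $u=0$, where an arbitrarily small change of the matrix makes every point of each projectivized bundle recurrent.

Several ingredients have a history. Subtracting the bounded solution to obtain a conjugacy goes back at least to Colonius and Santana \cite{CS11}; for its connection with the central Selgrade bundle see \cite{CSaff,CSV}. For flows without control on flag manifolds, Ferraiol, Patr\~ao, and Seco \cite[Proposition 4.1 and Theorem 4.2]{FPS} obtain the chain components and their stable sets from the Jordan decomposition. Patr\~ao and Seco \cite[Theorem 3.4]{PS} prove normal hyperbolicity of these components, and our upper bound is of the same kind as theirs. The use of connectedness and trapping regions for chains belongs to Conley's theory \cite{Con}. Adapted norms and the approximation of nilpotent by elliptic matrices are standard devices.

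The main result is Theorem \ref{main}, which contains \cite[Theorem 7]{CS} and also admits the Lyapunov exponent zero. One sign in the formula for the central bundle in \cite{CS} must be changed; see Remark \ref{dictionary} and Example \ref{ex}. Corollary \ref{limit}, Theorem \ref{stable}, and Corollary \ref{Rn} recover the other main results of that paper, namely \cite[Corollary 1, Corollary 3, and Theorem 9]{CS}, without an invariant manifold theorem.

Section \ref{S2} fixes the terminology and proves a criterion for chain transitivity. Section \ref{S3} introduces the shear, and Section \ref{S4} proves the main theorem. Stable manifolds are treated in Section \ref{S5}, and Section \ref{S6} gives an example.

\medskip
\textbf{Notation.} For $0\ne z\in\R^{n+1}$ let $\pi z=z/\|z\|$, and let $\PP z$ be the line through $z$. For $s\in\Sph^n$ the orthogonal projection onto $T_s\Sph^n=s^\perp$ is $P_s$. The open upper hemisphere is $\Sph^{n,+}$. Products of metric spaces carry the maximum metric.

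\section{Preliminaries}\label{S2}

We recall the notions related to chains and then show how to construct the chains that we need.

\subsection{Chains and Selgrade bundles}

With the weak$^*$ topology, $\U$ is compact and metrizable. The shift $\theta_tu=u(t+\cdot)$ and the control flows considered below are continuous; cf.\ Kawan \cite[Propositions 1.15 and 1.17]{Kaw}.

Let $\Psi$ be a continuous flow on a compact metric space. An $(\varepsilon,\tau)$-chain is a sequence $y_0,\dots,y_k$, $k\ge1$, with $d(\Psi_{T_j}y_j,y_{j+1})<\varepsilon$ for suitable times $T_j\ge\tau$. A nonvoid set is chain transitive if, for all $\varepsilon,\tau>0$, such a chain leads from each of its points to each of its points. By uniform continuity, a continuous map intertwining two such flows sends chain transitive sets to chain transitive sets. Controlled chains of a control system are defined in the same way, with a free choice of the control at each step. Chain control sets are the maximal sets whose points are joined by controlled $(\varepsilon,\tau)$-chains for all $\varepsilon,\tau>0$.

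\begin{definition}
Consider a linear flow on a vector bundle with compact chain transitive base. Nonzero invariant subbundles are its \emph{Selgrade bundles} if their Whitney sum is the whole bundle and their projectivizations are exactly the maximal chain transitive sets of the projectivized flow.
\end{definition}

We will verify this definition directly, so Selgrade's existence theorem is not needed.

\subsection{A criterion for chain transitivity}

Let $\lambda_1>\dots>\lambda_\ell$ be the real parts of the eigenvalues of $A$. The Lyapunov space $L(\lambda_i)$ is the sum of the real generalized eigenspaces belonging to the real part $\lambda_i$. Define $C\in\R^{n\times n}$ by $C=A-\lambda_iI$ on $L(\lambda_i)$. Let $G$ be the group of linear maps of $\R^n$ which preserve every $L(\lambda_i)$ and have positive determinant on it. Then $\ee^{Ct}\in G$ for all $t$.

\begin{lemma}\label{chains}
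Let $G$ act continuously on a nonvoid compact connected metric space $Y$. Every continuous flow $\Psi_t(u,y)=(\theta_tu,\psi(t,y,u))$ on $\U\times Y$ with $\psi(t,y,0)=\ee^{Ct}y$ is chain transitive.
\end{lemma}

\begin{proof}
Choose a real Jordan basis for $C$ in each $L(\lambda_i)$. The spectrum of $C$ is purely imaginary, so each Jordan block is $K+Q$, where $K$ is block diagonal with skew-symmetric blocks of size one or two, and $Q$ has identity blocks on the first superdiagonal. For $\delta>0$ define $C_\delta$ by replacing each $K+Q$ by $K+Q-\delta^2Q^\top$. With $\Delta=\diag(I,\delta I,\delta^2I,\dots)$ we have
\[
\Delta^{-1}(K+Q-\delta^2Q^\top)\Delta=K+\delta(Q-Q^\top).
\]
Thus $C_\delta$ is similar to a skew-symmetric matrix, and $C_\delta\to C$ as $\delta\to0$.

Fix $\varepsilon,\tau>0$. For small $\delta$ the element $h=\ee^{C_\delta\tau}\in G$ satisfies $d(\ee^{C\tau}y,hy)<\varepsilon/3$ for all $y\in Y$. Since $h$ is similar to an orthogonal matrix, its positive powers come arbitrarily close to $I$. Choose $k\ge1$ with $d(h^ky,y)<\varepsilon/3$ for all $y$. Whenever $d(y,y')<\varepsilon/3$, the sequence
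\[
y,\ hy,\ \dots,\ h^{k-1}y,\ y'
\]
is an $(\varepsilon,\tau)$-chain in the fiber over $u=0$. As $Y$ is connected, any two of its points are linked by finitely many steps shorter than $\varepsilon/3$. Hence $(\varepsilon,\tau)$-chains join any two points of $\{0\}\times Y$.

Controls with compact support are dense in $\U$, by truncation, and satisfy $\theta_tu\to0$ as $t\to\pm\infty$. Given $a,b\in\U\times Y$, choose points $a',b'$ with such controls within $\varepsilon$ of $\Psi_\tau a$ and $b$, respectively. For large $T\ge\tau$ there are $a'',b''\in\{0\}\times Y$ within $\varepsilon$ of $\Psi_Ta'$ and $\Psi_{-T}b'$, respectively. Then
\[
a,\ a',\ a'',\ \dots,\ \Psi_{-\tau}b'',\ \Psi_{-T}b',\ b
\]
is an $(\varepsilon,\tau)$-chain, where the dots stand for a chain in $\{0\}\times Y$.
\end{proof}

\section{A shear for the lifted control flow}\label{S3}

In this section we bring the lift of \eqref{linear} to $\R^{n+1}$ into block diagonal form. As a first consequence we locate the limit sets on the sphere.

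Let $L^+$, $L^0$, $L^-$ be the sums of the Lyapunov spaces with positive, zero, and negative exponents, and let $\pi^+,\pi^0,\pi^-$ be the associated projections. As in \cite{CS}, we use a scalar product on $\R^{n+1}=\R^n\times\R$ for which the Lyapunov spaces and the unit vector $(0,1)$ are mutually orthogonal. Put $\Lambda=\{\lambda_1,\dots,\lambda_\ell\}\cup\{0\}$. Then we have the orthogonal decomposition
\[
\R^{n+1}=\bigoplus_{\lambda\in\Lambda}Z_\lambda,\qquad
Z_0=L^0\times\R,\qquad Z_\lambda=L(\lambda)\times\{0\}\ \text{ for }\lambda\ne0 .
\]
An invertible linear map $g$ of $\R^{n+1}$ induces the diffeomorphism $\hat gs=\pi(gs)$ of $\Sph^n$. These maps satisfy
\begin{equation}\label{derivative}
\widehat{gh}=\hat g\,\hat h,\qquad
D_s\hat g\,v=\frac{P_{\hat gs}\,gv}{\|gs\|}\quad\text{for }v\in s^\perp .
\end{equation}
The lifted system $\dot x=Ax+rBu$, $\dot r=0$ has the solution operators
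\[
M(t,u)(x,r)=\Big(\ee^{At}x+r\int_0^t\ee^{A(t-\sigma)}Bu(\sigma)\,d\sigma,\ r\Big),
\]
so that $M(t,u)(x,1)=(\varphi(t,x,u),1)$. The control flow on the Poincar\'e sphere is
\[
\pi\Phi^1_t(u,s)=(\theta_tu,\hat M(t,u)s),\qquad (u,s)\in\U\times\Sph^n .
\]
Let $N(t,u)$ be defined like $M(t,u)$, with $\pi^0B$ in place of $B$. We let $g\in G$ act on $\R^{n+1}$ by $g(x,r)=(gx,r)$. Then
\begin{equation}\label{zero}
N(t,0)z=\ee^{\lambda t}\ee^{Ct}z\quad\text{for }z\in Z_\lambda .
\end{equation}
Finally, define the shear $H(u)(x,r)=(x+r\,e(u),r)$, where
\begin{equation}\label{e}
e(u)=\int_{-\infty}^0\ee^{-A\sigma}\pi^-Bu(\sigma)\,d\sigma-\int_0^\infty\ee^{-A\sigma}\pi^+Bu(\sigma)\,d\sigma .
\end{equation}
The kernels are integrable, so $e$ is weak$^*$ continuous. Hence $H(u)$ and $H(u)^{-1}$ are continuous in $u$ and uniformly bounded.

\begin{lemma}\label{shear}
(i) For all $t\in\R$ and $u\in\U$ one has $M(t,u)H(u)=H(\theta_tu)N(t,u)$.

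(ii) The maps $N(t,u)$ preserve every $Z_\lambda$. There is $c\ge1$ such that, with $p(t)=c(1+|t|)^n$,
\[
p(t)^{-1}\ee^{\lambda t}\|z\|\le\|N(t,u)z\|\le p(t)\,\ee^{\lambda t}\|z\|
\quad\text{for all }t\in\R,\ u\in\U,\ z\in Z_\lambda .
\]
\end{lemma}

\begin{proof}
(i) A substitution in \eqref{e} gives
\begin{equation}\label{bounded}
e(\theta_tu)=\ee^{At}e(u)+\int_0^t\ee^{A(t-\sigma)}(\pi^++\pi^-)Bu(\sigma)\,d\sigma,
\end{equation}
and this is the asserted identity.

(ii) The integral in $N(t,u)$ lies in $L^0$, which gives the invariance. By the Jordan form, the norm of $\ee^{At}$ on $L(\lambda_i)$ is at most a constant times $(1+|t|)^{n-1}\ee^{\lambda_it}$ for $t\in\R$. Since $U$ is bounded, the upper estimate follows. Applying it to $z=N(-t,\theta_tu)N(t,u)z$ gives the lower one.
\end{proof}

By \eqref{bounded}, $t\mapsto e(\theta_tu)$ is the bounded solution of the equation induced on $L^+\oplus L^-$; it is called $e(u,t)$ in \cite{CS}. We put $V_\lambda(u)=H(u)Z_\lambda$, that is,
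\begin{equation}\label{V}
V_0(u)=\{(r\,e(u)+y,r)\mid y\in L^0,\ r\in\R\},\qquad
V_\lambda(u)=L(\lambda)\times\{0\}\ \text{ for }\lambda\ne0 .
\end{equation}

The next corollary is not used in the proof of the main theorem. The north pole $(0,1)$ is an equilibrium for $u=0$, so it lies in a chain control set $E_c$ of the system on $\Sph^n$. As $E_c$ is not contained in the equator, it is a central chain control set in the terminology of \cite{CS}.

\begin{corollary}\label{limit}
Let $u\in\U$ and $s\in\Sph^{n,+}$. Each of the limit sets $\alpha(s,u)$ and $\omega(s,u)$ of the trajectory $\hat M(t,u)s$ lies in $E_c$ or in a connected component of $\Sph^n\cap Z_\lambda$ for some $\lambda\ne0$.
\end{corollary}

\begin{proof}
Write $s=\sum w_\lambda$ with $w_\lambda\in V_\lambda(u)$, and take the largest $\lambda$ with $w_\lambda\neq0$. By Lemma \ref{shear}, $\|M(t,u)(s-w_\lambda)\|/\|M(t,u)w_\lambda\|\to0$ as $t\to\infty$. Hence $\omega(s,u)=\omega(\pi w_\lambda,u)$, which settles the case $\lambda\ne0$.

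For $\lambda=0$ let $Y$ be the component of $\Sph^n\cap Z_0$ containing the north pole. It also contains $\pi H(u)^{-1}w_0$, whose last coordinate is positive. By \eqref{zero} and Lemma \ref{chains}, the flow defined by $\hat N$ on $\U\times Y$ is chain transitive. By Lemma \ref{shear}(i), the points of the compact set $\{\hat H(u')y\mid u'\in\U,\ y\in Y\}$ are therefore joined by controlled chains. This set contains the north pole and the trajectory of $\pi w_0$, so $\omega(s,u)\subset E_c$. For $\alpha(s,u)$ take the smallest $\lambda$ with $w_\lambda\ne0$.
\end{proof}

\section{Selgrade bundles on the sphere}\label{S4}

We now linearize $\pi\Phi^1$ at infinity. Fix a Lyapunov exponent $\mu=\lambda_{i_0}$ of $A$ and a connected component $S$ of $\Sph^n\cap(L(\mu)\times\{0\})$. Thus $S$ is a point if $\dim L(\mu)=1$, and the whole unit sphere of $L(\mu)\times\{0\}$ otherwise. For $s\in S$ the point
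\[
s_t:=\hat M(t,u)s=\hat N(t,u)s
\]
lies in $S$ and does not depend on $u$. The linearized flow on $\U\times T_S\Sph^n$ is
\[
T\pi\Phi^1_t(u,s,v)=\big(\theta_tu,\ s_t,\ D_s\hat M(t,u)v\big),\qquad u\in\U,\ s\in S,\ v\in s^\perp .
\]

\begin{theorem}\label{main}
Consider system \eqref{linear} and the flow $T\pi\Phi^1$ over $\U\times S$. For $\lambda\in\Lambda$ let
\[
\V_\lambda=\{(u,s,P_sw)\mid u\in\U,\ s\in S,\ w\in V_\lambda(u)\}.
\]

(i) The base $\U\times S$ is chain transitive. The sets $\V_\lambda$ are subbundles with $\dim\V_\lambda=\dim Z_\lambda$ for $\lambda\ne\mu$ and $\dim\V_\mu=\dim Z_\mu-1$. Those of positive dimension are the Selgrade bundles.

(ii) For all $(u,s,v)\in\V_\lambda$ with $v\ne0$,
\[
\lim_{t\to\pm\infty}\frac1t\log\|D_s\hat M(t,u)v\|=\lambda-\mu .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction.} Since $H(u)s=s$ for $s\in S$, the derivative $J(u,s)=D_s\hat H(u)=P_sH(u)$ is an automorphism of $s^\perp$, continuous in $(u,s)$. Lemma \ref{shear}(i) and the chain rule give
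\[
D_s\hat M(t,u)\,J(u,s)=J(\theta_tu,s_t)\,D_s\hat N(t,u).
\]
The base is compact, so this conjugacy preserves Lyapunov exponents as well as the chain transitive sets in the projective bundle. Moreover, $J(u,s)$ maps $Z_\lambda\cap s^\perp$ onto $P_sV_\lambda(u)$. Indeed, $Z_\lambda\subset s^\perp$ for $\lambda\ne\mu$, while $Z_\mu=(Z_\mu\cap s^\perp)\oplus\R s$ and $P_sH(u)s=0$. It therefore suffices to prove the theorem for $D_t:=D_s\hat N(t,u)$ and the orthogonal decomposition
\begin{equation}\label{split}
s^\perp=\bigoplus_{\lambda\in\Lambda}(Z_\lambda\cap s^\perp).
\end{equation}
Its summands form subbundles of the stated dimensions. They are invariant by \eqref{derivative}, because $N(t,u)$ and $P_{s_t}$ map each $Z_\lambda$ into itself.

\emph{Step 2: Growth.} For $v\in Z_\lambda\cap s^\perp$ and all $t\in\R$, formula \eqref{derivative} and Lemma \ref{shear}(ii) give
\begin{equation}\label{upper}
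\|D_tv\|\le\frac{\|N(t,u)v\|}{\|N(t,u)s\|}\le p(t)^2\,\ee^{(\lambda-\mu)t}\|v\| .
\end{equation}
Applying \eqref{upper} at $(\theta_tu,s_t,D_tv)$ with time $-t$, we get
\begin{equation}\label{lower}
\|D_tv\|\ge p(t)^{-2}\,\ee^{(\lambda-\mu)t}\|v\| .
\end{equation}
This proves (ii).

\emph{Step 3: Chain transitivity.} The projectivization of a nonzero summand in \eqref{split} is $\U\times Y_\lambda$, where
\[
Y_\lambda=\{(s,\PP v)\mid s\in S,\ 0\ne v\in Z_\lambda\cap s^\perp\}.
\]
As a bundle of projective spaces over $S$, the space $Y_\lambda$ is compact and connected. The group $G$ preserves $S$ and $Z_\lambda$, so it acts continuously on $Y_\lambda$ by
\[
g(s,\PP v)=\big(\hat gs,\PP(D_s\hat g\,v)\big)=\big(\hat gs,\PP(P_{\hat gs}\,gv)\big).
\]
The right side does not change when $gs$ and $gv$ are multiplied by positive numbers. By \eqref{zero}, the projectivized flow over $u=0$ is therefore the action of $\ee^{Ct}$. Lemma \ref{chains} shows that $\U\times Y_\lambda$ is chain transitive, and hence so is its image $\U\times S$.

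\emph{Step 4: Maximality.} It remains to show that every chain transitive set $X$ of the projectivized flow $\Psi$ lies in one of the disjoint sets $\U\times Y_\lambda$. For $\gamma\in\R\setminus\Lambda$ write $v=v^++v^-$, collecting the components in \eqref{split} with $\lambda>\gamma$ and $\lambda<\gamma$, respectively. The function
\[
f(u,s,\PP v)=\|v^+\|/\|v^-\|\in[0,\infty]
\]
is continuous. By \eqref{upper}, \eqref{lower}, and orthogonality, there is $\tau>0$ with $f\circ\Psi_t\ge2f$ for all $t\ge\tau$. For $0<\rho<\infty$ the compact sets $\{f\ge2\rho\}$ and $\{f\le\rho\}$ are disjoint. So for small $\varepsilon$, every $(\varepsilon,\tau)$-chain starting in $\{f\ge\rho\}$ ends in $\{f>\rho\}$.

A point with $0<f<\infty$ is thus not joined to itself by all such chains, and a point with $f=\infty$ is not joined to one with $f=0$. Hence, for every $\gamma$, either $f\equiv0$ or $f\equiv\infty$ on $X$. If nonzero components for two different values of $\lambda$ occurred among the points of $X$, a number $\gamma$ between these values would contradict this.
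\end{proof}

\begin{remark}\label{dictionary}
For $\mu=\lambda_{i_0}\ne0$ this is \cite[Theorem 7]{CS}, where $S$ is denoted by ${}_{\Sph}L(\lambda_{i_0})^\infty$. The bundles correspond as follows.
\[
\begin{array}{l|c|c|c}
\text{bundle}&\text{name in \cite{CS}}&\text{dimension}&\text{exponent}\\ \hline
\V_{\lambda_i}=\U\times S\times Z_{\lambda_i},\ \lambda_i\ne0,\mu&{}_{\Sph}\V_i&\dim L(\lambda_i)&\lambda_i-\mu\\
\V_0&{}_{\Sph}\V_c&\dim L^0+1&-\mu\\
\V_\mu,\ \text{if }\dim L(\mu)>1&{}_{\Sph}\V_{i_0}&\dim L(\mu)-1&0
\end{array}
\]
Formula (19) of \cite{CS} has $-r\,e(u,0)$ where \eqref{V} has $r\,e(u)$. Example \ref{ex} shows that the plus sign is necessary.
\end{remark}

\section{Invariant manifolds}\label{S5}

The flow on the sphere comes from linear maps, so its stable manifolds can be written down. Keep $\mu$ and $S$ as in Section \ref{S4}, and assume $\mu>\min\Lambda$, since otherwise there are no stable directions. Put
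\[
\V^-=\bigoplus_{\lambda<\mu}\V_\lambda,\qquad
F(u)=\bigoplus_{\lambda<\mu}V_\lambda(u),\qquad
\kappa=\max\{\lambda-\mu\mid\lambda\in\Lambda,\ \lambda<\mu\}.
\]
By Theorem \ref{main}, $\V^-$ is the stable subbundle and $\kappa<0$ is its largest exponent. For $(u,s)\in\U\times S$ define
\[
\W^-(u,s)=\{\pi(s+w)\mid w\in F(u)\},
\]
an open hemisphere of the unit sphere of $\R s\oplus F(u)$. Below, $d$ is the Riemannian distance on $\Sph^n$.

\begin{theorem}\label{stable}
Let $\mu>\min\Lambda$. There is a fiber preserving homeomorphism from $\{(u,s,v)\in\V^-\mid\|v\|<1\}$ onto a set $\W^-_{loc}\subset\U\times S\times\Sph^n$ whose fibers satisfy $s\in\W^-_{loc}(u,s)\subset\W^-(u,s)$, and the following holds.

(i) If $s'\in\W^-(u,s)$ and $\alpha>\kappa$, then $\ee^{-\alpha t}d(\hat M(t,u)s',s_t)\to0$ as $t\to\infty$.

(ii) Both $\W^-_{loc}(u,s)$ and $\W^-(u,s)$ have dimension $\dim\V^-$.

(iii) The map $\hat M(t,u)$ sends $\W^-(u,s)$ onto $\W^-(\theta_tu,s_t)$ for $t\in\R$, and $\W^-_{loc}(u,s)$ into $\W^-_{loc}(\theta_tu,s_t)$ for $t\ge0$. A point $s'$ lies in $\W^-(u,s)$ if and only if $\hat M(t,u)s'\in\W^-_{loc}(\theta_tu,s_t)$ for some $t\ge0$.

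(iv) The set $\W^-_{loc}(u,s)$ lies in the image under $\exp_s$ of the fiber of $\V^-$ over $(u,s)$.
\end{theorem}

\begin{proof}
Consider the vector bundle over $\U\times S$ with fibers $F(u)$. By Step 1 above, $w\mapsto P_sw$ maps it isomorphically onto $\V^-$. The map $(u,s,w)\mapsto(u,s,\pi(s+w))$ is a homeomorphism onto its image, since $s'=\pi(s+w)$ implies $s+w=s'/\langle H(u)^{-1}s',s\rangle$. The maps $R_tw=M(t,u)w/\|M(t,u)s\|$ define a linear flow on this bundle, and
\begin{equation}\label{R}
\hat M(t,u)\,\pi(s+w)=\pi(s_t+R_tw)\quad\text{for }t\in\R .
\end{equation}
By Lemma \ref{shear} there is a constant $c_1$ with $\|R_tw\|\le c_1p(t)^2\ee^{\kappa t}\|w\|$ for $t\ge0$. This proves (i) and the invariance of $\W^-$.

The norm $|w|_{u,s}=\sup_{t\ge0}\|R_tw\|$ satisfies $|w|_{u,s}\ge\|w\|$ and does not increase along the flow. It is continuous in $(u,s,w)$, since by the uniform decay the supremum may be taken over a fixed compact interval. Define
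\[
\W^-_{loc}(u,s)=\{\pi(s+w)\mid w\in F(u),\ |w|_{u,s}<1\}.
\]
The required homeomorphism is given on the fibers by $0\mapsto s$ and
\[
P_sw\mapsto\pi\Big(s+\frac{\|P_sw\|}{|w|_{u,s}}\,w\Big)\quad\text{for }w\ne0 .
\]
Now (ii) is clear, and (iii) follows from \eqref{R} and $R_tw\to0$. Finally, for $\|w\|<1$ we have $\pi(s+w)=\pi(s+v)$ with $v=P_sw/(1+\langle w,s\rangle)$. This point lies on the geodesic from $s$ in the stable direction $v$, which proves (iv).
\end{proof}

By (iv), the cone condition in \cite[Corollary 3(iv)]{CS} holds even with angle zero. We next return to $\R^n$.

\begin{corollary}\label{Rn}
Let $\mu>0$, $u\in\U$, and $s=(\xi,0)\in S$. Put $W^-(u,s)=\{x\in\R^n\mid\pi(x,1)\in\W^-(u,s)\}$.

(i) This set is the relatively open affine half-space
\[
W^-(u,s)=e(u)+(0,\infty)\,\xi+\bigoplus_{\lambda_i<\mu}L(\lambda_i)
\]
of dimension $\dim\V^-$. Its points satisfy $\varphi(t,x,u)\in W^-(\theta_tu,s_t)$ for $t\in\R$, and $\|\varphi(t,x,u)\|\to\infty$ as $t\to\infty$.

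(ii) Let $x_1,x_2\in W^-(u,s)$ and $z_j(t)=(\varphi(t,x_j,u),1)$. For large $t$ there is $t'=t'(t)>0$, with $t'\to\infty$ as $t\to\infty$, such that
\[
\|\varphi(t,x_1,u)-\varphi(t',x_2,u)\|\le\|z_1(t)\|\,d(\pi z_1(t),\pi z_2(t')).
\]
\end{corollary}

\begin{proof}
(i) Applying $H(u)^{-1}$, we see that $x\in W^-(u,s)$ means $(x-e(u),1)\in(0,\infty)s+\bigoplus_{\lambda<\mu}Z_\lambda$. Since $\mu>0$, the direct sum equals $\big(\bigoplus_{\lambda_i<\mu}L(\lambda_i)\big)\times\R$. This gives the formula and the dimension. Invariance follows from Theorem \ref{stable}(iii). By Theorem \ref{stable}(i), $\pi(\varphi(t,x,u),1)$ approaches the equator, so $\|\varphi(t,x,u)\|\to\infty$.

(ii) Here we follow \cite{CS}. Both $\|z_j(t)\|$ tend to infinity, so for large $t$ the intermediate value theorem gives $t'>0$ with $\|z_2(t')\|=\|z_1(t)\|$, and necessarily $t'\to\infty$. Then $\|z_1(t)-z_2(t')\|=\|z_1(t)\|\,\|\pi z_1(t)-\pi z_2(t')\|$, and a chord is no longer than its arc.
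\end{proof}

\section{An example}\label{S6}

We apply the formulas to a system from \cite[Section 6]{CS}.

\begin{example}\label{ex}
Let $A=\diag(2,1,-1)$, $B=(1,1,1)^\top$, and $U=[-1,1]$. Take $\mu=1$ and $s=(0,1,0,0)$. The Selgrade bundles are the line bundles $\V_2$, $\V_0$, $\V_{-1}$, with exponents $1$, $-1$, $-2$. Corollary \ref{Rn} gives the half-plane
\[
W^-(u,s)=\Big\{x\in\R^3\ \Big|\ x_1=-\int_0^\infty\ee^{-2\sigma}u(\sigma)\,d\sigma,\ \ x_2>-\int_0^\infty\ee^{-\sigma}u(\sigma)\,d\sigma\Big\}.
\]
For $u\equiv1$ we have $e(u)=(-\frac12,-1,1)$. The fiber of $\V_0$ is spanned by $P_s(e(u),1)=(-\frac12,0,1,1)$, and the linearized flow multiplies this vector by $\ee^{-t}$. The opposite sign in \eqref{V} would give the vector $(\frac12,0,-1,1)$. Its image is
\[
\ee^{-t}\big(\ee^{2t}-\tfrac12,\ 0,\ 1-2\ee^{-t},\ 1\big),
\]
whose exponent for $t\to\infty$ is $1$ rather than $-1$.
\end{example}

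\begin{thebibliography}{9}

\bibitem{CS11} F. Colonius and A. J. Santana, Topological conjugacy for affine-linear flows and control systems, Commun. Pure Appl. Anal. 10 (2011), 847--857.

\bibitem{CSaff} F. Colonius and A. J. Santana, Chain recurrence and Selgrade's theorem for affine flows, J. Dynam. Differential Equations 37 (2025), 1355--1382.

\bibitem{CS} F. Colonius and A. J. Santana, Global controllability properties of linear control systems, Systems Control Lett. 205 (2025), 106229. Statements, formulas, and their numbers are quoted from arXiv:2505.01063.

\bibitem{CSV} F. Colonius, A. J. Santana, and E. C. Viscovini, Chain controllability of linear control systems, SIAM J. Control Optim. 62 (2024), 2387--2411.

\bibitem{Con} C. Conley, Isolated Invariant Sets and the Morse Index, CBMS Regional Conference Series in Mathematics 38, Amer. Math. Soc., 1978.

\bibitem{FPS} T. Ferraiol, M. Patr\~ao, and L. Seco, Jordan decomposition and dynamics on flag manifolds, arXiv:0807.3278.

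\bibitem{Kaw} C. Kawan, Invariance Entropy for Deterministic Control Systems. An Introduction, Lecture Notes in Mathematics 2089, Springer, 2013.

\bibitem{PS} M. Patr\~ao and L. Seco, The minimal Morse components of translations on flag manifolds are normally hyperbolic, arXiv:1110.4915.

\bibitem{Sel} J. F. Selgrade, Isolated invariant sets for flows on vector bundles, Trans. Amer. Math. Soc. 203 (1975), 359--390.

\end{thebibliography}

\end{document}
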